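# Echo State Networks with shuffled reservoirs are $L^2(\mu)$ approximators of ergodic dynamical systems exactly when their gain does not vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Echo State Network (ESN) is a recurrent neural network in which only a linear readout is fitted to data. Hart, Hook and Dawes showed that a readout fitted by Tikhonov least squares along one orbit of an ergodic system approximates a target in $L^2(\mu)$. They assumed that the reservoir matrix has a special block shape and that the reservoir embeds the system. We need neither assumption. The reservoir may be any $T\times T$ matrix $A$ of bounded norm whose rows have been put in random order. Suppose that the network forgets its initial state. We prove that training recovers the conditional expectation of the target given the past observations, for every ergodic system and with regularisation and training length independent of $T$, if and only if $\|A\|_F^2/T$ stays away from zero. The result covers orthogonal, sparse and ring reservoirs, and matrices with independent non-Gaussian entries. An online version needs no stability assumption. As an application, we prove that large ESNs learn every square integrable function on the Lorenz attractor from samples of its first coordinate.

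## 1. Introduction

Reservoir computing goes back to Jaeger (2001) and Maass et al. (2002). Its standard model is the Echo State Network

$$x_k=\sigma(Ax_{k-1}+C\omega_k+b).\tag{1}$$

Here $x_k\in\mathbb R^T$ is the state, $\omega_k\in\mathbb R^d$ is the input, and $\sigma$ acts coordinatewise. The reservoir matrix $A$, the input matrix $C$ and the bias $b$ are drawn once, without reference to the task. Given targets $u_k$, one computes the minimiser $W_\ell$ of

$$\frac1\ell\sum_{k=0}^{\ell-1}(W^\top x_k-u_k)^2+\lambda T\|W\|^2.\tag{2}$$

The factor $T$ makes the regularisation parameter $\lambda$ comparable between networks of different sizes. We take $\omega_k=\omega(\phi^km_0)$ and $u_k=u(\phi^km_0)$, where $\phi$ is ergodic with invariant measure $\mu$.

Hart, Hook and Dawes (2021) proved that this procedure approximates $u$ in $L^2(\mu)$. They assume that the map from the underlying system to the reservoir states is a homeomorphism onto its image. Their ESNs also have reservoir matrices of the shape $[A',0]$, so that only a fixed number of neurons feed back. They expected this shape to be unnecessary. In their proof, the regularisation and the training length are chosen after the network.

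Other universality theorems for (1) also rely on a designed reservoir. Grigoryeva and Ortega (2018) and Gonon and Ortega (2020) choose the internal weights to suit the target, as do Álvarez-López et al. (2026) in continuous time. Gonon et al. (2023) and Li and Yang (2025) use random weights and obtain approximation rates, but they assemble $A$ and $C$ so that the network simulates a shift register. Hart, Olding et al. (2021) prove a training theorem for stationary ergodic inputs with the reservoirs of Gonon et al. Further results concern different architectures, such as linear ring reservoirs with nonlinear readouts (Li et al., 2024) and Gaussian linear controlled differential equations (Cirone et al., 2024). Dong et al. (2020) study the kernel limit of large Gaussian ESNs.

We show that no design is needed. The only randomness we require of $A$ is in the order of its rows. Its entries may be dependent, sparse or discrete. Within this class, and under a mild bound on $A$, a single number decides whether a network that forgets its initial state can learn. That number is the mean square gain

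$$\beta(A)=\frac1T\sum_{i,j}A_{ij}^2 .$$

Our main result, Theorem 3.11, says that training succeeds uniformly in $T$ if and only if $\beta(A)$ stays away from zero.

The proof rests on two observations. First, a counting argument shows that after the rows are shuffled, the neurons behave as though they were independent, although the same matrix is used at every step. Second, one can extract an input received $k$ steps ago with a readout built by applying $A$ itself $k$ times.

Section 2 collects the ergodic theory we use. Section 3 proves a universal approximation theorem, the training theorem, and a bound for online training that needs neither stability nor mixing. Section 4 checks the hypotheses for common reservoirs, Section 5 treats the Lorenz system, and Section 6 lists some open questions.

## 2. Preliminaries on Ergodic Theory

**Definition 2.1.** (Ergodic system) A *system* is a probability space $(M,\Sigma,\mu)$ with a measure preserving bijection $\phi$ whose inverse is measurable. It is *ergodic* if every invariant set has measure $0$ or $1$.

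**Theorem 2.2.** (Birkhoff, 1931) *If the system is ergodic and $s\in L^1(\mu)$, then $\frac1\ell\sum_{k<\ell}s(\phi^km_0)\to\int s\,d\mu$ for almost every $m_0$.*

Fix a compact cube $K\subset\mathbb R^d$ with nonempty interior. Let $Z=K^{\mathbb N_0}$ be the compact metrisable space of histories $z=(z_0,z_1,\dots)$, where $z_j$ is the input received $j$ steps ago. Write $Sz=(z_1,z_2,\dots)$.

**Definition 2.3.** (Observable part) For a measurable observation function $\omega:M\to K$, the *history map* is

$$\Omega(m)=(\omega(m),\omega(\phi^{-1}m),\omega(\phi^{-2}m),\dots).$$

The *observable part* of $u\in L^2(\mu)$ is $u_\omega=\mathbb E_\mu[u\mid\Omega]$.

The function $u_\omega$ is the best approximation to $u$ that any method can produce from the observations. Working with functions of the history follows Gonon and Ortega (2020). The synchronisation map of Hart, Hook and Dawes is a measurable function of $\Omega$. Their embedding assumption therefore implies that $u_\omega=u$ for every Borel target.

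We need the ergodic theorem uniformly over a class of functions. The argument is classical (Ranga Rao, 1962).

**Lemma 2.4.** *Let the system be ergodic, let $u\in L^2(\mu)$, and let $\mathcal F\subset C(Z)$ be bounded and equicontinuous. For almost every $m_0$,*

$$\sup_{g\in\mathcal F}\left|\frac1\ell\sum_{k<\ell}\big(g(\Omega(\phi^km_0))-u(\phi^km_0)\big)^2-\|g\circ\Omega-u\|_{L^2(\mu)}^2\right|\longrightarrow0 .$$

*Proof.* Let $R$ bound $\mathcal F$. By the Arzelà–Ascoli theorem, $\mathcal F$ has a finite $1/j$-net for each $j$. Apply Theorem 2.2 to $|u|$ and to $(g\circ\Omega-u)^2$ for every $g$ in these nets. Replacing $g$ by a function in $\mathcal F$ within distance $1/j$ changes the integrand by at most $2(R+|u|)/j$. The upper limit of the supremum is thus at most $4(R+\|u\|_{L^1(\mu)})/j$ for every $j$. ∎

## 3. A Training Theorem for Shuffled Echo State Networks

### 3.1. Preliminaries

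For $y,y'\in\mathbb R^T$ put

$$\langle y,y'\rangle_T=\frac1Ty^\top y',\qquad |y|_T=\langle y,y\rangle_T^{1/2},\qquad \bar y=\langle y,\mathbf 1\rangle_T,\qquad Py=y-\bar y\mathbf 1 .$$

We write $[y]_\Lambda$ for $y$ with each coordinate clipped to $[-\Lambda,\Lambda]$.

Throughout, $\sigma:\mathbb R\to[-1,1]$ is nondecreasing, nonconstant and $1$-Lipschitz. Neuron $i$ has parameter $\theta_i=(C_i,b_i)\in\mathbb R^{d+1}$, where $C_i$ is the $i$th row of $C$. The $\theta_i$ are independent with a common law $\pi$ of finite second moment. We assume one of the following:

* $\pi$ has full support; or
* the support of $\pi$ has nonempty interior, and $\sigma$ extends to a bounded holomorphic function on a strip around $\mathbb R$.

The second case includes $\tanh$ with uniformly distributed input weights and biases. For $\theta=(\mathbf c,b)$ and $\zeta\in K$, write $\theta[\zeta]=\mathbf c\cdot\zeta+b$.

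The first lemma says that a weighted average of neurons can multiply their recurrent input $h$ by any continuous function of the current observation. It adapts the duality argument of Cybenko (1989), as used for random weights by Li and Yang (2025). We need the estimate for all real $h$.

**Lemma 3.1.** *Let $\varphi\in C(K)$, $e\in\{0,1\}$ and $\delta>0$. There is a bounded Borel function $\psi$ with $\int\psi\,d\pi=0$ such that $\Psi(\zeta,h)=\int\psi(\theta)\sigma(h+\theta[\zeta])\,d\pi(\theta)$ satisfies*

$$|\Psi(\zeta,h)-\varphi(\zeta)h^e|\le\delta(1+h^2)\qquad\text{for all }\zeta\in K,\ h\in\mathbb R .$$

*Proof.* After division by $1+h^2$, all the functions involved lie in $C_0(K\times\mathbb R)$. Let $\nu$ be a signed measure with $\int(1+h^2)\,d|\nu|<\infty$ that annihilates every such $\Psi$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\nu$ annihilates $\varphi(\zeta)h^e$.

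The continuous function $g(\theta)=\int\sigma(h+\theta[\zeta])\,d\nu$ is orthogonal in $L^2(\pi)$ to every bounded function of mean zero. It is therefore constant on the support of $\pi$. In the second case above, $g$ is real analytic because $K$ is bounded. So in both cases $g$ is constant on $\mathbb R^{d+1}$.

Since $\sigma'\in L^1(\mathbb R)$, we may differentiate $g$ in $b$ and take the Fourier transform in $b$. This gives

$$\widehat{\sigma'}(s)\int e^{is(h+\mathbf c\cdot\zeta)}\,d\nu=0\qquad\text{for all }s\in\mathbb R,\ \mathbf c\in\mathbb R^d .$$

The function $\widehat{\sigma'}$ is continuous and is positive at $0$. Taking $\mathbf c=\alpha/s$ yields $\int e^{ish}e^{i\alpha\cdot\zeta}\,d\nu=0$ for all $\alpha\in\mathbb R^d$ and all small $s\ne0$. The value and the derivative at $s=0$ therefore vanish, so $\int h^ee^{i\alpha\cdot\zeta}\,d\nu=0$. The exponentials span a dense subspace of $C(K,\mathbb C)$, which finishes the proof. ∎

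For an array $Y=(Y_1,\dots,Y_T)$ of vectors in $\mathbb R^r$, put $|Y|_T^2=\frac1T\sum_i\|Y_i\|^2$.

**Lemma 3.2.** (Concentration) *Let $Y_1,\dots,Y_T$ be independent with values in $[-D,D]^r$. Suppose that $\Xi$ satisfies*

$$|\Xi(Y)-\Xi(Y')|\le\kappa|Y-Y'|_T^{1/2}\tag{3}$$

*on $([-D,D]^r)^T$. For every $\eta>0$ there is $c=c(\eta,\kappa,D,r)>0$ such that $\mathbb P(|\Xi-\mathbb E\Xi|>\eta)\le2e^{-cT}$.*

*Proof.* Let $t(Y,Y')$ be the fraction of indices at which $Y$ and $Y'$ differ. For a suitable $\kappa'=\kappa'(\eta,\kappa,D,r)$,

$$|\Xi(Y)-\Xi(Y')|\le\kappa(4rD^2t)^{1/4}\le\eta/2+\kappa't .$$

Put $\tilde\Xi(Y)=\inf_{Y'}\{\Xi(Y')+\kappa't(Y,Y')\}$. Then $\Xi-\eta/2\le\tilde\Xi\le\Xi$, and changing one $Y_i$ changes $\tilde\Xi$ by at most $\kappa'/T$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(|\tilde\Xi-\mathbb E\tilde\Xi|>\eta/2)\le2\exp(-\eta^2T/(2\kappa'^2))$. ∎

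### 3.2. Shuffled Echo State Networks

**Definition 3.3.** (Moderate matrix) Let $L\ge1$. A $T\times T$ matrix $A$ with rows $A_i$ is *$L$-moderate* if

$$|Ay|_T\le L|y|_T^{1/2}\ \text{ for all }y\in[-1,1]^T,\qquad\text{and}\qquad\frac1T\sum_i\|A_i\|^4\le L^4 .$$

Every matrix with $\|A\|_2\le L$ is $L$-moderate. The extra generality admits sparse random matrices, whose norms are unbounded. If $A$ is $L$-moderate, then $\beta(A)\le L^2$ and

$$|Ay|_T\le L(D|y|_T)^{1/2}\le LD\qquad\text{for }y\in[-D,D]^T.\tag{4}$$

Permuting the rows affects neither moderateness nor $\beta(A)$.

**Definition 3.4.** (Shuffled ESN) A *shuffled ESN* is a sequence of random networks (1), indexed by $T$, such that

* $A$ is independent of $(\theta_1,\dots,\theta_T)$;
* the law of $A$ is invariant under permutations of its rows;
* for some $L$, the matrix $A$ is $L$-moderate with probability tending to $1$.

By the law of large numbers we may enlarge $L$ so that the event

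$$G_T=\{A\text{ is }L\text{-moderate and }\|C\|_2\le L\sqrt T\}$$

has probability tending to $1$. For $z\in Z$ define

$$x^0(z)=0,\qquad x^n(z)=\sigma\big(Ax^{n-1}(Sz)+Cz_0+b\big).$$

This is the state of a network started from zero $n$ steps ago. On $G_T$,

$$|x^n(z)-x^n(z')|_T\le L\big(2|x^{n-1}(Sz)-x^{n-1}(Sz')|_T\big)^{1/2}+L\|z_0-z_0'\|.\tag{5}$$

Hence $x^n$ has a modulus of continuity that depends only on $L$ and $n$.

**Definition 3.5.** (Forgetting) Drive two states in $[-1,1]^T$ with the same $n$ inputs from $K$. Let $\Delta_n$ be the largest possible $|\cdot|_T$-distance between the results. The ESN *forgets* if for every $\delta>0$ there is an $n$ such that $\mathbb P(\Delta_n\le\delta)\to1$ as $T\to\infty$.

The sequence $\Delta_n$ is nonincreasing. The usual condition $\|A\|_2\le\rho<1$ implies forgetting. We will not use forgetting until Section 3.3.

For the next three results, fix $L$ and let $B$ be a deterministic $L$-moderate matrix. Let $p$ be a uniformly random permutation, independent of the $\theta_i$, and let $A$ have rows $A_i=B_{p(i)}$. Put $\beta=\beta(B)$.

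A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cT}$ for all $T\ge T_0$, where $c>0$ and $T_0$ do not depend on $B$. A random variable $X$ is *negligible* if, for every $\eta>0$, we have $|X|\le\eta$ w.o.p.

The reservoir states and our readouts will both be produced by iterations of the following kind.

**Definition 3.6.** (Recursion) A *recursion* is a bounded Borel map $F=(F_1,\dots,F_r):\mathbb R^{d+1}\times\mathbb R^r\to\mathbb R^r$, not depending on $T$ or $B$, with two properties. The map $F(\theta,H)$ is Lipschitz in $H$, uniformly in $\theta$. The component $F_j$ depends only on $\theta$ and the first $j-1$ coordinates of $H$. A recursion *generates* vectors $y^1,\dots,y^r\in\mathbb R^T$ by

$$y_i^j=F_j(\theta_i,H_i),\qquad H_i=\big((Ay^1)_i,\dots,(Ay^r)_i\big).$$

We write $Y=(F(\theta_i,H_i))_{i\le T}$.

For each recursion we fix a constant $D$ such that $|F_j|\le D$ and

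$$|F_j(\theta,H)-F_j(\theta,H')|\le D\sum_{l<j}\min(1,|H^l-H'^l|).$$

Similar iterations are studied in approximate message passing (Bayati and Montanari, 2011), including for ensembles invariant under signed permutations (Wang et al., 2024). We do not need to identify a limit, and the following comparison suffices. Its counting step is in the spirit of first moment arguments for random regular graphs (Backhausz and Szegedy, 2018).

**Lemma 3.7.** (Comparison with independent neurons) *Fix a recursion and $\kappa,\eta>0$. Let $\Xi$ be a function satisfying (3), which may depend on $T$ and $B$. Suppose that*

$$\big|\mathbb E\,\Xi\big((F(\theta_i,H_i'))_{i\le T}\big)\big|\le\eta$$

*whenever $H_1',\dots,H_T'$ are i.i.d. and independent of the $\theta_i$. Then $|\Xi(Y)|\le3\eta$ w.o.p.*

*Proof.* We first discretise. Given $\delta>0$, choose a Borel map $Q$ from $\mathbb R$ to a finite set $\mathcal A\subset\mathbb R$ such that $|Q(h)-h|\le\delta$ for $|h|\le1/\delta$. Then $\min(1,|Q(h)-h|)\le\delta+\delta|h|$ for all $h$. Define $\tilde y^j$, $\tilde H$ and $\tilde Y$ as in Definition 3.6, but with $\tilde H_i^j=Q((A\tilde y^j)_i)$.

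Let $e_j$ be the $|\cdot|_T$-norm of $(\min(1,|H_i^j-\tilde H_i^j|))_{i\le T}$. Then $|y^j-\tilde y^j|_T\le D\sum_{l<j}e_l$, and (4) gives

$$e_j\le L\Big(2D^2\sum_{l<j}e_l\Big)^{1/2}+\delta+\delta LD .$$

By induction, $|Y-\tilde Y|_T$ is bounded by a function of $\delta,L,D,r$ that tends to $0$ with $\delta$. Fix $\delta$ so small that $|\Xi(Y)-\Xi(\tilde Y)|\le\eta$ always holds.

We now bound the law of $\tilde H$. Condition on $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$, and fix an array $J\in(\mathcal A^r)^T$. Define vectors $v^j=(F_j(\theta_i,J_i))_{i\le T}$ and a second array

$$J_s^*=\big(Q((Bv^1)_s),\dots,Q((Bv^r)_s)\big),\qquad s=1,\dots,T .$$

The array $J^*$ does not depend on $p$. If $\tilde H=J$, then $\tilde y^j=v^j$ for all $j$, and so $J_i=J^*_{p(i)}$ for all $i$. But $(J^*_{p(i)})_{i\le T}$ is uniformly distributed over the rearrangements of $J^*$. Consequently

$$\mathbb P(\tilde H=J\mid\boldsymbol\theta)\le1/N(J),$$

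where $N(J)$ is the number of distinct rearrangements of $J$.

Put $a=|\mathcal A|^r$, and let $q_J$ be the empirical distribution of $J$. We use two facts from the method of types (Cover and Thomas, 2006, Section 11.1). There are at most $(T+1)^a$ possible empirical distributions, and $N(J)\,q_J^{\otimes T}(J)\ge(T+1)^{-a}$. Summing over $J$ and integrating over $\boldsymbol\theta$, we obtain for every Borel set $E$

$$\mathbb P\big((\boldsymbol\theta,\tilde H)\in E\big)\le(T+1)^{2a}\max_q\,(\pi^{\otimes T}\otimes q^{\otimes T})(E).$$

Take $E$ to be the set on which $|\Xi((F(\theta_i,J_i))_i)|>2\eta$. By the hypothesis and Lemma 3.2, the right side is at most $2(T+1)^{2a}e^{-cT}$. Thus $|\Xi(\tilde Y)|\le2\eta$ w.o.p. ∎

**Lemma 3.8.** *The vectors generated by a recursion have the following properties.*

*(a) $\bar y^j-\frac1T\sum_i\int F_j(\theta,H_i)\,d\pi(\theta)$ is negligible.*

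*(b) $\langle APy^j,Ay^l\rangle_T-\beta\langle Py^j,y^l\rangle_T$ is negligible.*

*(c) For every $\delta>0$ there is $\Lambda\ge1$, independent of $T$ and $B$, such that $|APy^j-[APy^j]_\Lambda|_T\le\delta$ w.o.p.*

*Proof.* For (a), append the component $F_j-\int F_j\,d\pi$ to the recursion, and let $\Xi$ be the mean of the new vector. Its expectation in Lemma 3.7 is zero.

The quantities in (b) and (c) do not change when $A$ is replaced by $B$. They are therefore functions of $Y$ alone, and by (4) they satisfy (3) with $\kappa=\kappa(L,D)$. It remains to estimate their expectations when the $Y_i$ are i.i.d.

For (b), let $\gamma=\operatorname{Cov}(y_1^j,y_1^l)$. The matrix $\mathbb E[y^l(y^j)^\top]$ equals $\gamma I$ plus a multiple of $\mathbf 1\mathbf 1^\top$. Since $P\mathbf 1=0$,

$$\mathbb E\langle BPy^j,By^l\rangle_T=\frac\gamma T\operatorname{tr}(PB^\top B)=\gamma\beta-\frac\gamma T|B\mathbf 1|_T^2,\qquad\mathbb E\langle Py^j,y^l\rangle_T=\gamma-\frac\gamma T .$$

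The expectation in (b) is thus $O(1/T)$, uniformly in $B$.

For (c), the coordinate $(BPy^j)_s=\sum_i(BP)_{si}(y_i^j-\mathbb Ey_i^j)$ is a sum of independent centred variables. Its fourth moment is at most $3(2D)^4\|B_s\|^4$. Since $|t-[t]_\Lambda|\le t^2/\Lambda$, the expectation in (c) is at most $7D^2L^2/\Lambda$. Choose $\Lambda$ to make this at most $\delta/3$. ∎

We can now construct readouts for products of functions of past inputs.

**Proposition 3.9.** *Let $\varphi_0,\dots,\varphi_k\in C(K)$ and $\eta>0$. There is a recursion generating a vector $w$ such that $\bar w$ is negligible and, for each fixed $n>k$ and $z\in Z$,*

$$\Big|\langle w,x^n(z)\rangle_T-\beta^k\prod_{j=0}^k\varphi_j(z_j)\Big|\le\eta\quad\text{w.o.p.}$$

*The recursion does not depend on $n$ or $z$.*

*Proof.* For fixed $n$ and $z$, the vectors $0,x^1(S^{n-1}z),\dots,x^n(z)$ are generated by a recursion. Two recursions can be concatenated, and the coordinatewise product of two generated vectors can be appended. Lemma 3.8 therefore applies jointly to the states and readouts below. We write $\simeq$ for equality up to a negligible term. Put $h=Ax^{n-1}(Sz)$, so that $|h|_T\le L$. Let $\delta>0$ be small. We argue by induction on $k$.

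For $k=0$, take $\psi$ from Lemma 3.1 with $\varphi=\varphi_0$ and $e=0$, and put $w_i=\psi(\theta_i)$. Lemma 3.8(a) gives $\bar w\simeq0$ and

$$\langle w,x^n(z)\rangle_T\simeq\frac1T\sum_i\Psi(z_0,h_i).$$

The right side is within $\delta(1+L^2)$ of $\varphi_0(z_0)$.

For $k\ge1$, let $w'$ be the vector given by the induction hypothesis for $\varphi_1,\dots,\varphi_k$ and tolerance $\delta$. Choose $\Lambda$ for $w'$ by Lemma 3.8(c), and put $v=[Aw']_\Lambda$. Since $|Aw'-APw'|_T\le L|\bar w'|$ is negligible,

$$|v-APw'|_T\le2\delta\quad\text{w.o.p.}\tag{6}$$

Take $\psi$ from Lemma 3.1 with $\varphi=\varphi_0$, $e=1$ and tolerance $\delta/\Lambda$. Define

$$w_i=\psi(\theta_i)\,v_i .$$

Because $\int\psi\,d\pi=0$, Lemma 3.8(a) gives $\bar w\simeq0$. It also gives

$$\langle w,x^n(z)\rangle_T\simeq\frac1T\sum_iv_i\Psi(z_0,h_i).$$

Since $|v_i|\le\Lambda$, the right side is within $\delta(1+L^2)$ of $\varphi_0(z_0)\langle v,h\rangle_T$. By (6), $\langle v,h\rangle_T$ is w.o.p. within $2\delta L$ of

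$$\langle APw',Ax^{n-1}(Sz)\rangle_T\simeq\beta\langle Pw',x^{n-1}(Sz)\rangle_T\simeq\beta\langle w',x^{n-1}(Sz)\rangle_T .$$

Here we used Lemma 3.8(b) and then $\bar w'\simeq0$. By induction, the last expression is w.o.p. within $\delta L^2$ of $\beta^k\prod_{j\ge1}\varphi_j(z_j)$.

Up to negligible terms, the total error is at most $\delta(1+L^2)+\delta\|\varphi_0\|_\infty(2L+L^2)$. Choose $\delta$ at the outset to make this at most $\eta/2$. ∎

**Theorem 3.10.** (Universality at any gain) *Consider a shuffled ESN, and let $U\in C(Z)$ and $\eta,\beta_0>0$. There are $R\ge1$ and $n_*\in\mathbb N$, depending only on $U,\eta,\beta_0,L,\sigma,\pi$, with the following property. Fix $N>n_*$, and let $V_T$ be the event that some $W_*\in\mathbb R^T$ satisfies*

$$\sqrt T\|W_*\|\le R,\qquad\sup_{z\in Z}|W_*^\top x^n(z)-U(z)|\le\eta\quad\text{for all }n_*<n\le N .$$

*Then there is $c>0$ such that, for all large $T$,*

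$$\mathbb P\big((G_T\cap\{\beta(A)\ge\beta_0\})\setminus V_T\big)\le e^{-cT}.$$

*Proof.* Applying an independent uniform row permutation to $A$ does not change its law. Conditioning on the matrix before this permutation, we may assume that $A_i=B_{p(i)}$, where $B$ is deterministic and $L$-moderate and $\beta=\beta(B)\ge\beta_0$.

By the Stone–Weierstrass theorem, $U$ is uniformly within $\eta/3$ of a finite sum $\sum_{q=1}^{q_*}\prod_{j=0}^{n_*}\varphi_{q,j}(z_j)$. Apply Proposition 3.9 to each product with tolerance $\eta\beta_0^{n_*}/(3q_*)$, obtaining vectors $w^{(q)}$. Put

$$W_*=\frac1{T\beta^{n_*}}\sum_{q=1}^{q_*}w^{(q)} .$$

Recursions are bounded, so every entry of $W_*$ has modulus at most $R/T$ for a constant $R$ as in the statement. For each fixed $n>n_*$ and $z$, we have $|W_*^\top x^n(z)-U(z)|\le2\eta/3$ w.o.p.

By (5), on $G_T$ the functions $W_*^\top x^n-U$ with $n\le N$ share a modulus of continuity that is independent of $T$ and $B$. A union bound over $n$ and a sufficiently fine finite net of $Z$ completes the proof. ∎

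### 3.3. The training theorem

We first describe the result in words. Choose a system, an observation function, a target and an accuracy. One can then fix the regularisation and the training length before choosing the network. With high probability, a large shuffled ESN trained on that orbit segment, or on any longer one, reproduces the observable part of the target. This happens for all systems exactly when the mean square gain does not vanish.

A measurable map $f:M\to[-1,1]^T$ is a *response of length $n$* if each $f(m)$ is the state reached from some point of $[-1,1]^T$ under the inputs $\omega(\phi^{1-n}m),\dots,\omega(m)$. The maps $x^{n'}\circ\Omega$ with $n'\ge n$ are examples. A state synchronisation map, that is, a measurable solution of $f=\sigma(Af\circ\phi^{-1}+C\omega+b)$, is a response of every length.

**Theorem 3.11.** *For a shuffled ESN that forgets, the following are equivalent.*

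*(i) There is $\beta_0>0$ such that $\mathbb P(\beta(A)\ge\beta_0)\to1$ as $T\to\infty$.*

*(ii) For every ergodic system, every measurable $\omega:M\to K$, every $u\in L^2(\mu)$ and every $\epsilon>0$, there is $\lambda^*>0$ with the following property. For each $\lambda\in(0,\lambda^*)$ there are an integer $n_0$, events $E_T$ with $\mathbb P(E_T)\to1$, and for almost every $m_0$ an integer $\ell_0$, such that on $E_T$ the minimiser of (2) satisfies*

$$\|W_\ell^\top f-u_\omega\|_{L^2(\mu)}^2<\epsilon$$

*for all $\ell\ge\ell_0$, all initial states $x_{-1}\in[-1,1]^T$, and all responses $f$ of length $n_0$. The numbers $\lambda^*$, $n_0$ and $\ell_0$ depend neither on $T$ nor on the realisation of the network.*

*Proof that (i) implies (ii).* Norms of functions on $M$ are $L^2(\mu)$ norms. Put $\eta=\sqrt\epsilon/4$. Continuous functions are dense in $L^2(Z,\Omega_*\mu)$, so there is $U\in C(Z)$ with $\|U\circ\Omega-u_\omega\|\le\eta$. Take $R$ and $n_*$ from Theorem 3.10, and put $\lambda^*=\eta^2/R^2$.

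Fix $\lambda\in(0,\lambda^*)$ and let $R_\lambda=\max\{R,((\|u\|^2+1)/\lambda)^{1/2}\}$. Choose $\delta>0$ such that

$$R_\lambda\delta\le\eta,\qquad2R_\lambda\delta\,(R_\lambda+\|u\|+1)\le\eta^2/2 .$$

Choose $n_0>n_*$ with $\mathbb P(\Delta_{n_0}\le\delta)\to1$. Take $N=n_0$ in Theorem 3.10 and put

$$E_T=G_T\cap V_T\cap\{\Delta_{n_0}\le\delta\}.$$

Then $\mathbb P(E_T)\to1$. From now on the network lies in $E_T$. Let $g=x^{n_0}\circ\Omega$ and

$$\mathcal E(W)=\|W^\top g-u\|^2,\qquad\mathcal E_\ell(W)=\frac1\ell\sum_{k<\ell}(W^\top x_k-u_k)^2 .$$

Let $\mathcal F$ consist of the functions $W^\top x^{n_0}$ with $\sqrt T\|W\|\le R_\lambda$, over all $T$ and all networks in $G_T$. By (5), this single class is bounded and equicontinuous. Fix $m_0$ for which Lemma 2.4 holds for $\mathcal F$, and Theorem 2.2 holds for $|u|$ and $u^2$.

Suppose that $\sqrt T\|W\|\le R_\lambda$. For $k\ge n_0$ we have $|x_k-g(\phi^km_0)|_T\le\delta$. Replacing every $x_k$ by $g(\phi^km_0)$ therefore changes $\mathcal E_\ell(W)$ by at most

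$$\frac1\ell\sum_{k<n_0}(R_\lambda+|u_k|)^2+\frac{2R_\lambda\delta}\ell\sum_{k<\ell}(R_\lambda+|u_k|).$$

By Lemma 2.4 and the choice of $\delta$, there is $\ell_0$, independent of the network, such that for $\ell\ge\ell_0$

$$\sup_{\sqrt T\|W\|\le R_\lambda}|\mathcal E_\ell(W)-\mathcal E(W)|\le\eta^2,\qquad\frac1\ell\sum_{k<\ell}u_k^2\le\|u\|^2+1 .$$

Comparing $W_\ell$ with $0$ in (2) gives

$$\lambda T\|W_\ell\|^2\le\frac1\ell\sum_{k<\ell}u_k^2,\tag{7}$$

so $\sqrt T\|W_\ell\|\le R_\lambda$. Comparing $W_\ell$ with $W_*$ then gives

$$\mathcal E(W_\ell)\le\mathcal E_\ell(W_\ell)+\eta^2\le\mathcal E_\ell(W_*)+\lambda R^2+\eta^2\le\mathcal E(W_*)+3\eta^2 .$$

Since $g$ is a function of $\Omega$, we have $\mathcal E(W)=\|W^\top g-u_\omega\|^2+\|u-u_\omega\|^2$. Also $\|W_*^\top g-u_\omega\|\le2\eta$. Hence $\|W_\ell^\top g-u_\omega\|^2\le7\eta^2$.

Finally, every response $f$ of length $n_0$ satisfies $|f-g|_T\le\delta$ pointwise. Therefore

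$$\|W_\ell^\top f-u_\omega\|\le\sqrt7\,\eta+R_\lambda\delta<4\eta=\sqrt\epsilon .\qquad∎$$

*Proof that (ii) implies (i).* Suppose that (ii) holds and (i) fails. We will show that the network then remembers only one number, the mean of its state, and that this cannot encode two past inputs.

Take the shift on $M=K^{\mathbb Z}$ with independent uniform coordinates, and let $\omega$ be the zeroth coordinate. The law $\nu$ of $\Omega$ is the uniform product measure on $Z$. Let $u^{(1)}(z)$ and $u^{(2)}(z)$ be the first components of $z_1$ and $z_2$. These targets are bounded and equal to their observable parts.

By (ii), (7) and forgetting, for each $q\in\mathbb N$ there are $R_q$ and $n_q$ such that the following holds with probability tending to $1$:

$(*_q)$ $\Delta_{n_q}\le1/q$, and for $e=1,2$ there is a readout $W^{q,e}$ with $\sqrt T\|W^{q,e}\|\le R_q$ and $\|(W^{q,e})^\top x^n-u^{(e)}\|_{L^2(\nu)}\le1/q$ for all $n\ge n_q$.

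Condition on $B$ as in Theorem 3.10. For $x=x^n(z)$, Lemma 3.8(b) applied to the pairs $(x,x)$ and $(x,\mathbf 1)$ gives

$$|APx|_T^2=\langle APx,Ax\rangle_T-\bar x\langle APx,A\mathbf 1\rangle_T\simeq\beta|Px|_T^2\le\beta .$$

By (4), (5) and a finite net, it follows that $\sup_z|APx^n(z)|_T^2\le\beta(A)+1/j$ with probability tending to $1$, for each fixed $n$ and $j$.

Since (i) fails, $\limsup_T\mathbb P(\beta(A)<1/j)>0$ for every $j$. So for each $j$ we can select one network, of some size $T=T_j$, that lies in $G_T$, satisfies $(*_q)$ for all $q\le j$, and has

$$\sup_z|APx^n(z)|_T^2\le2/j\qquad\text{for all }n\le j .$$

For this network put $X_j(\zeta,s)=\sigma(sA\mathbf 1+C\zeta+b)$ on $K\times[-1,1]$. This map is $L$-Lipschitz in each argument for the norm $|\cdot|_T$, and

$$\big|x^{n+1}(z)-X_j(z_0,\bar x^n(Sz))\big|_T\le\sqrt{2/j}\qquad\text{for }n\le j .\tag{8}$$

By the Arzelà–Ascoli theorem and a diagonal argument, we can pass to a subsequence of $j$ along which, for all $n,q,e$,

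$$\bar x^n\to\chi_n,\qquad\bar X_j\to\Gamma,\qquad(W^{q,e})^\top X_j\to\Gamma_{q,e}$$

uniformly. The limits $\Gamma$ and $\Gamma_{q,e}$ are Lipschitz. By $(*_q)$ we have $\|\chi_n-\chi_{n'}\|_\infty\le1/q$ for $n,n'\ge n_q$, so $\chi_n$ converges uniformly to some $\chi$. Letting $j\to\infty$ and then $n\to\infty$ in (8) and $(*_q)$ gives

$$\chi(z)=\Gamma(z_0,\chi(Sz)),\qquad\big\|\Gamma_{q,e}(z_0,\chi(Sz))-u^{(e)}\big\|_{L^2(\nu)}\le1/q .$$

As $q$ is arbitrary, both targets agree almost everywhere with Borel functions of $(z_0,\chi(Sz))$. Moreover $\chi(Sz)=\Gamma(z_1,\Gamma(z_2,\chi(S^3z)))$ is Lipschitz in $(z_1,z_2)$.

Use Fubini's theorem to fix all scalar coordinates of $z$ other than $u^{(1)}$ and $u^{(2)}$. We obtain a real Lipschitz function $g$ on a square that is injective on a Borel set $E$ of full measure. The coarea formula (Evans and Gariepy, 2015, Section 3.4) gives

$$\int_E\|\nabla g\|=\int_{\mathbb R}\mathcal H^1\big(E\cap g^{-1}(s)\big)\,ds=0 .$$

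So $g$ is constant, which contradicts injectivity on $E$. ∎

When $u_\omega=u$ and $f$ is the synchronisation map, (ii) gives the approximation obtained by Hart, Hook and Dawes, now for fully recurrent networks and uniformly in their size. Their theorem also allows abstract classes of state maps, which we do not treat.

The necessity of (i) refers to a regularisation parameter that stays fixed as $T$ grows. In that sense, shuffled matrices of bounded norm and rank $o(T)$ never learn all targets. We make no claim about readouts for which $\sqrt T\|W\|$ is unbounded.

### 3.4. A convergence rate without mixing or forgetting

The integer $\ell_0$ above depends on the system, and ergodic averages have no universal rate of convergence (Kachurovskii, 1996). A universal bound does exist if we refit the readout as data arrive and score it on the next point of the orbit.

Start the network at $x_{-1}=0$, and let $\widehat W_k$ minimise

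$$\mathcal Q_k(W)=\sum_{j<k}(W^\top x_j-u_j)^2+T\|W\|^2 .$$

For $k\ge1$ this is (2) with $\lambda=1/k$. We combine Theorem 3.10 with the standard telescoping argument for online ridge regression (see Azoury and Warmuth, 2001).

**Theorem 3.12.** *Let a shuffled ESN satisfy (i); it need not forget. Let $U\in C(Z)$ and $\eta>0$, and take $R,n_*$ from Theorem 3.10. For each fixed $\ell>n_*$, with probability tending to $1$ as $T\to\infty$, the following holds simultaneously for all systems, all measurable $\omega:M\to K$ and all $u\in L^2(\mu)$:*

$$\frac1\ell\sum_{k<\ell}\int_M(\widehat W_k^\top x_k-u_k)^2\,d\mu(m_0)\le2\big(\|u-U\circ\Omega\|_{L^2(\mu)}+\eta\big)^2+\frac2\ell\Big(R^2+n_*\big(R+\|u\|_{L^2(\mu)}\big)^2\Big).$$

*Proof.* Since $\|x_k\|^2\le T$,

$$\mathcal Q_k(W)\ge\min\mathcal Q_k+T\|W-\widehat W_k\|^2\ge\min\mathcal Q_k+\big((W-\widehat W_k)^\top x_k\big)^2 .$$

Adding $(W^\top x_k-u_k)^2$ and minimising gives $\min\mathcal Q_{k+1}\ge\min\mathcal Q_k+\frac12(\widehat W_k^\top x_k-u_k)^2$. On the event $V_T$ with $N=\ell$, we deduce

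$$\sum_{k<\ell}(\widehat W_k^\top x_k-u_k)^2\le2\mathcal Q_\ell(W_*)\le2R^2+2\sum_{k<\ell}(W_*^\top x_k-u_k)^2 .$$

Now $x_k=x^{k+1}(\Omega(\phi^km_0))$ and $\mu$ is invariant. The $k$th term of the last sum therefore has integral at most $(\|u-U\circ\Omega\|+\eta)^2$ if $k\ge n_*$, and at most $(R+\|u\|)^2$ otherwise. ∎

The constants $R$ and $n_*$ do not depend on $\ell$. So if $u=u_\omega$, the right side can be made arbitrarily small by choosing $U$ and $\eta$ and then $\ell$. This holds for any fixed bound on $\|A\|_2$, however large. The required network size may depend on $\ell$.

## 4. Common reservoirs satisfy the hypotheses

Rescaling a matrix to $\|A\|_2=1$ does not give a strict contraction, so we need a weaker test for forgetting. Let

$$\operatorname{nr}(A)=\max\{|v^*Av|:v\in\mathbb C^T,\ \|v\|=1\}\le\|A\|_2$$

be the numerical radius. The next lemma combines the sector argument behind the circle criterion of control theory with the idea of Berger's power inequality (see Pearcy, 1966).

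**Lemma 4.1.** *If $\operatorname{nr}(A)\le\rho$ with $\rho>0$, then $\Delta_n\le4\rho^n$.*

*Proof.* Let $y_t$ be the difference of two trajectories with the same inputs. The slopes of $\sigma$ lie in $[0,1]$, so $\|y_t\|^2\le y_t^\top Ay_{t-1}$. Put $v_t=\rho^{-t}y_t$ for $0\le t<n$, and $v_n=\frac12\rho^{-n}y_n$. With $v(\vartheta)=\sum_tv_te^{it\vartheta}$, Parseval's identity gives

$$\rho\sum_{t=1}^{n-1}\|v_t\|^2+2\rho\|v_n\|^2\le\sum_{t=1}^nv_t^\top Av_{t-1}=\frac1{2\pi}\int_0^{2\pi}e^{i\vartheta}v(\vartheta)^*Av(\vartheta)\,d\vartheta\le\rho\sum_{t=0}^n\|v_t\|^2 .$$

Hence $\|v_n\|\le\|v_0\|$, and so $|y_n|_T\le2\rho^n|y_0|_T\le4\rho^n$. ∎

**Proposition 4.2.** *Statement (ii) of Theorem 3.11 holds for each of the following reservoirs, taken independent of $C$ and $b$.*

1. *(Arbitrary) $A$ is a uniform row permutation of any deterministic $B$ with $\operatorname{nr}(B)\le\rho<1$ and $\beta(B)\ge\beta_0>0$, where $\rho$ and $\beta_0$ do not depend on $T$.*
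2. *(Orthogonal) $A=\rho O$, where $0<\rho<1$ and $O$ is Haar orthogonal.*
3. *(Dense) $A=\rho X/\|X\|_2$, where $0<\rho<\sqrt2$ and the entries of $X$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite fourth moment.*
4. *(Sparse) The entries of $A$ are independent. Each is a copy of a bounded variable $\xi$ with probability $s/T$ and is zero otherwise, where $0<s\,\mathbb E|\xi|<1$.*
5. *(Ring) $A$ is $\rho$ times the cyclic shift, where $0<\rho<1$.*

*Proof.* Cases 1 and 2 follow from Lemma 4.1 and Theorem 3.11, using $\|B\|_2\le2\operatorname{nr}(B)$ and $\beta(\rho O)=\rho^2$.

For case 3 we use two standard limits (Bai and Silverstein, 2010, Chapter 5). The first is $\|X\|_2/\sqrt T\to2$ in probability. The second concerns a Hermitian Wigner matrix with centred entries, finite fourth moments and off-diagonal variance $v^2$. Its norm divided by $\sqrt T$ tends to $2v$. Now

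$$\operatorname{nr}(X)=\max_\vartheta\big\|\tfrac12(e^{i\vartheta}X+e^{-i\vartheta}X^\top)\big\|_2 .$$

Each matrix on the right is a Wigner matrix with $v^2=1/2$, and it is $\|X\|_2$-Lipschitz in $\vartheta$. A finite net of angles gives $\operatorname{nr}(X)/\sqrt T\to\sqrt2$. Thus $\operatorname{nr}(A)\to\rho/\sqrt2<1$ and $\beta(A)\to\rho^2/4$ in probability.

For case 4, suppose $|\xi|\le a$. Let $d_i$ count the nonzero entries of row $i$, and put $e_l=\sum_{i:A_{il}\ne0}d_i$. For $y\in[-1,1]^T$, the Cauchy–Schwarz inequality gives

$$|Ay|_T^2\le\frac{a^2}T\sum_le_ly_l^2\le a^2|e|_T|y|_T,\qquad\|A_i\|^4\le a^4d_i^2 .$$

Let $|A|$ be the matrix of absolute values. After $n$ steps, two trajectories differ coordinatewise by at most $2|A|^n\mathbf 1$, and also by at most $2$. Hence $\Delta_n^2\le4\langle\mathbf 1,|A|^n\mathbf 1\rangle_T$.

Each of $|e|_T^2$, $\frac1T\sum_id_i^2$, $\beta(A)$ and $\langle\mathbf 1,|A|^n\mathbf 1\rangle_T$ is $1/T$ times a weighted count of connected subgraphs of bounded size. A connected graph has $O(T)$ copies in expectation, and $O(1)$ copies unless it is a tree. Two copies are dependent only if they share an edge, in which case their union is connected. So all four quantities have bounded means and variances $O(1/T)$. The means of the last two tend to $s\,\mathbb E\xi^2$ and $(s\,\mathbb E|\xi|)^n$. This proves moderateness, condition (i) and forgetting.

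In case 5 the matrix is not shuffled. However, the proof that (i) implies (ii) uses shuffling only to obtain $\mathbb P(V_T)\to1$. Apply Theorem 3.10 to a uniform row permutation of $\rho I$. The permutation is a single cycle with probability $1/T$. Conditionally on this, $G_T\setminus V_T$ has probability at most $Te^{-cT}$. Relabelling the neurons turns any such cycle into the cyclic shift. It preserves the law of the $\theta_i$ and the events $G_T$ and $V_T$. ∎

Case 5 is the reservoir matrix of Rodan and Tiňo (2011), here with random input weights and biases.

## 5. The Lorenz attractor is observable from its first coordinate

Hart, Hook and Dawes illustrated their theorem with the Lorenz system

$$\dot\xi=10(\upsilon-\xi),\qquad\dot\upsilon=\xi(28-\zeta)-\upsilon,\qquad\dot\zeta=\xi\upsilon-\tfrac83\zeta .$$

They trained an ESN to infer $\zeta$ from samples of $\xi$ taken at intervals $\tau=0.01$. Their experiment used a dense matrix, which lies outside their theorem, and the embedding assumption was not verified. We now show that Theorem 3.11 applies with $u_\omega=u$.

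The argument is a sampled form of the synchronisation found by Pecora and Carroll (1990). Hayden et al. (2011) prove a related result for discrete data assimilation.

**Lemma 5.1.** *Let $M$ be a compact invariant set of the Lorenz flow, let $\phi$ be the time-$\tau$ map with $0<\tau\le0.025$, and let $\omega=\xi$. Then $|\omega|\le29$ on $M$, and $\Omega$ is injective.*

*Proof.* Put $q=(\upsilon,\zeta-28)$. Then $\dot q_1=-\xi q_2-q_1$ and $\dot q_2=\xi q_1-\frac83q_2-\frac{224}3$, so

$$\tfrac12\tfrac d{dt}\|q\|^2=-\|q\|^2-\tfrac53q_2^2-\tfrac{224}3q_2\le-\|q\|^2+837 .$$

Orbits in $M$ are bounded in the past. Hence $\|q\|\le29$ on $M$, and the first Lorenz equation then gives $|\xi|\le29$.

Take two orbits with the same history at time $0$. Put $a=\xi-\xi'$, $r=q-q'$ and $\alpha=\sup_{t\le0}|a(t)|$. Then

$$\dot a=10(r_1-a),\qquad\dot r_1=-\xi r_2-aq_2'-r_1,\qquad\dot r_2=\xi r_1+aq_1'-\tfrac83r_2 .$$

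For $t\le0$ we have $\frac12\frac d{dt}\|r\|^2\le-\|r\|^2+29\alpha\|r\|$. Since $r$ is bounded, this gives $\|r\|\le29\alpha$. It follows that

$$|\dot r_1|\le899\alpha,\qquad|\dot a|\le300\alpha,\qquad|\ddot a|\le11990\alpha .$$

The function $a$ vanishes at $0,-\tau,-2\tau,\dots$. The error bound for linear interpolation gives $\alpha\le11990\,\alpha\tau^2/8\le0.94\,\alpha$. Thus $\alpha=0$ and $r=0$, so the two orbits coincide. ∎

The Lorenz flow is mixing for the physical measure on its attractor (Luzzatto et al., 2005). Every time-$\tau$ map is therefore ergodic for that measure.

**Corollary 5.2.** *Let $\mu$ be the physical measure, and let $\omega=\xi$ and $0<\tau\le0.025$. Take $\sigma=\tanh$, with the entries of $C$ and $b$ independent and uniform on $[-0.05,0.05]$. Independently, draw $A$ with i.i.d. centred uniform entries and rescale it to $\|A\|_2=1$. Then the conclusion of Theorem 3.11(ii) holds with $u_\omega=u$ for every $u\in L^2(\mu)$.*

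*Proof.* By Lemma 5.1, $\Omega$ is a continuous injection on a compact set, so it generates the Borel $\sigma$-algebra. Apply case 3 of Proposition 4.2 with $K=[-29,29]$. ∎

This is the ensemble used in the experiment of Hart, Hook and Dawes, taking their uniform reservoir entries to be centred. The targets include both $\zeta$ and the next observation $\xi\circ\phi$.

## 6. Conclusions and future work

For a moderate reservoir whose rows are in random order and which forgets its initial state, Tikhonov least squares learns every observable target on every ergodic system, uniformly in the network size, exactly when the mean square gain stays away from zero. No further property of the entries matters. The underlying approximation theorem and the online bound do not require forgetting.

Several questions remain. The constant $R$ comes from a duality argument and is not explicit. We therefore obtain no rate of approximation in $T$, whereas such rates are known for the designed reservoirs of Gonon et al. (2023) and Li and Yang (2025). A quantitative form of Lemma 3.1 would be a first step.

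Symmetric matrices and leaky neurons are not covered. In those networks the input to a neuron carries an echo of its own past activity, so Lemma 3.8(a) cannot be expected to hold. It would be interesting to find the corresponding criterion. Finally, our estimates do not control derivatives, so they do not decide when a trained network run on its own predictions reproduces the original attractor.
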